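\documentclass[prl,twocolumn,reprint]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{A first-moment proof that Gaussian mixture initialization avoids barren plateaus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Barren plateaus obstruct the training of variational quantum algorithms. Shi and Shang proved that a Gaussian mixture initialization of the hardware-efficient ansatz avoids them: for any non-identity Pauli observable, any number of qubits and any depth $L$, the gradient has mean zero and expected squared norm at least $\frac14-\frac1{8L}$. Their proof propagates second moments through the circuit. We give a short, self-contained proof that needs only first moments. The mean cost is a single exponential in the widths of the Gaussians, and one derivative of this formula, followed by the Cauchy--Schwarz inequality, gives the stronger bound $\frac1e(1-\frac1{2L})$. The same formula handles sums of Pauli strings. There we show that the two bounds originally stated need a restriction on the weights of the terms, and we prove corrected versions.
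\end{abstract}

\maketitle

{\it Introduction.}---Variational quantum algorithms (VQAs) tune the angles of a quantum circuit to minimize the expectation value of an observable \cite{vqa}. A common circuit is the hardware-efficient ansatz \cite{hea}, which alternates single-qubit rotations with fixed entangling gates. With uniformly random angles, its gradients can be exponentially small in the number of qubits. This is the barren plateau (BP) problem \cite{bp}, and for global observables it can arise even at small depth \cite{cost}.

One remedy is to change the initial distribution of the angles, for example to a narrow Gaussian \cite{zhang} or to a short interval \cite{wang}. Related guarantees follow from the curvature at a point of the landscape \cite{mhiri}, or from adding suitable Clifford gates to the circuit \cite{meyer}.

Shi and Shang \cite{ss} proposed drawing the angles of the last block from a Gaussian Mixture Model (GMM) adapted to the observable. Their main theorem, Theorem~1 of Ref.~\cite{ss}, bounds the expected squared gradient norm from below by a constant, even for global observables. Its proof uses the method of Ref.~\cite{zhang}. It establishes one-gate moment identities for each of four distributions, and then expands the squared derivative layer by layer. A separate case analysis shows that the mean gradient vanishes.

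In this letter, we obtain the theorem from the mean of the cost alone, using two known ideas. The first is that averaging a rotation damps the Pauli operators that anticommute with its generator. Kulshrestha {\it et al.} \cite{kul} base a first-moment diagnostic for BPs on this fact. They note that the diagnostic does not by itself guarantee gradients, and their variance bound for shifted Gaussians again follows Ref.~\cite{zhang}. The second idea is to bound a variance by the squared correlation with a Gaussian coordinate. This is the lower bound of Cacoullos \cite{cac}, which De Luca {\it et al.} \cite{deluca} applied to gradients of commuting (IQP) circuits. What we add is that the GMM is centered at Clifford circuits, where the first idea gives the correlation needed by the second exactly, even though the gates do not commute. Both steps are carried out below, and no earlier result is assumed.

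Our conclusions are as follows. (1) For a single Pauli string, the main theorem of Ref.~\cite{ss} holds with a better constant, and separately on each component of the mixture. (2) For a real linear combination of strings, every term compatible with the initialization makes its own contribution to the bound. (3) For a sum with positive signs, a second initialization also yields cross terms. Statements (2) and (3) correct Theorems~2 and~3 of Ref.~\cite{ss}, which can fail when the weights of the terms are very different.

{\it Notations and framework.}---The ansatz has $N$ qubits and $L$ blocks, $U(\bm\theta)=U_L\cdots U_1$, where
\begin{equation}
U_l=\Big[\bigotimes_{n=1}^N R_Y(\theta_{2l,n})R_X(\theta_{2l-1,n})\Big]CZ_l .
\end{equation}
Here $R_G(\theta)=e^{-i\theta G/2}$, and $CZ_l$ is any product of controlled-$Z$ gates. The cost function of an observable $\bm O$ is
\begin{equation}
f(\bm\theta)=\langle\bm 0|U(\bm\theta)^\dagger\bm O\,U(\bm\theta)|\bm 0\rangle .
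\end{equation}
We label the rotations by $j=(q,n)$ and write $\partial_j=\partial/\partial\theta_j$. A Pauli string is a product $o_1\otimes\cdots\otimes o_N$ with letters $o_n\in\{I,X,Y,Z\}$. Its support is $\{n:o_n\ne I\}$, and its weight is the size of its support.

All angles are drawn independently. The symbol $\G_0$ stands for an arbitrary distribution. The distributions $\G_1,\G_2,\G_3$ are the laws of $c+\sigma g$, where $g$ is standard normal and the {\it center} $c$ is independent of $g$. For $\G_1$ the center is $0$. For $\G_2$ it is $\pm\pi/2$ with equal probabilities. For $\G_3$ it is $0,\pi,-\pi$ with probabilities $\frac12,\frac14,\frac14$.

{\it Main results.}---We first take the observable to be one Pauli string, local or global. Table~\ref{t1} gives the initialization of the last block prescribed in Ref.~\cite{ss}.

\begin{table}[h]
\caption{Last block on qubit $n$ for a single string. Either choice is allowed in each entry of the $Z$ column.}
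\label{t1}
\begin{tabular}{|c|c|c|c|c|}
\hline
$o_n$ & $X$ & $Y$ & $Z$ & $I$\\ \hline
$R_Y$ & $\G_2$ & $\G_0$ & $\G_1$ or $\G_3$ & $\G_0$\\ \hline
$R_X$ & $\G_1$ & $\G_2$ & $\G_1$ or $\G_3$ & $\G_0$\\ \hline
\end{tabular}
\end{table}

\begin{theorem}\label{th1}
Let $\bm O$ be a Pauli string of weight $S\ge1$, and let $\sigma^2=\frac1{2LS}$. Draw the last block from Table~\ref{t1} and all other angles from $\G_1$. Then
\begin{gather}
\E\,\partial_jf=0\quad\text{for every }j,\label{zero}\\
\E\|\nabla f\|_2^2\ge\frac1e\Big(1-\frac1{2L}\Big)>\frac14-\frac1{8L}.\label{main}
\end{gather}
\end{theorem}

\begin{proof}
The gates marked $\G_0$ cancel in $U^\dagger\bm OU$, so we may draw their angles from $\G_1$. It suffices to prove both claims conditionally on the vector $\bm c$ of centers, which we now fix. For a Pauli string $P$,
\begin{equation}\label{gate}
R_G(\theta)^\dagger PR_G(\theta)=
\begin{cases}
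P,& GP=PG,\\
e^{i\theta G}P,& GP=-PG.
\end{cases}
\end{equation}
When $\theta$ is a multiple of $\pi/2$, the result is again a Pauli string up to sign.

{\it The center.} Conjugate $\bm O$ through the circuit at $\bm\theta=\bm c$, starting from the output. In the last block, $R_Y(\pm\pi/2)$ turns each $X$ into $\pm Z$, $R_X(\pm\pi/2)$ turns each $Y$ into $\pm Z$, and the angles $0,\pm\pi$ change only signs. The string is now diagonal, so the $CZ$ gates and the earlier rotations, whose angles are $0$, leave it fixed. Hence $f(\bm c)=\pm1$. Let $A$ be the set of rotations at which the second case of Eq.~\eqref{gate} occurs. It consists of all rotations on the support of $\bm O$, except the last $R_Y$ on each qubit with $o_n=Y$. Thus $(2L-1)S\le|A|\le2LS$.

{\it The mean cost.} Give each angle its own width, $\theta_j=c_j+s_jg_j$. Since $G^2=I$, we have $\E\,e^{isgG}=e^{-s^2/2}I$. So the average of gate $j$ acts on a Pauli string just as the gate at $c_j$ does, with an extra factor $e^{-s_j^2/2}$ in the second case of Eq.~\eqref{gate}. By independence we can average the gates one at a time, which gives
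\begin{equation}\label{mean}
\E f=f(\bm c)\exp\Big(-\frac12\sum_{j\in A}s_j^2\Big).
\end{equation}

{\it The gradient norm.} For $j\in A$, differentiate Eq.~\eqref{mean} in $s_j$ and set all widths to $\sigma$. The derivative passes under $\E$ because $f$ is a trigonometric polynomial, so
\begin{equation}\label{corr}
\E[g_j\,\partial_jf]=-\sigma f(\bm c)\,e^{-|A|\sigma^2/2}.
\end{equation}
As $\E g_j^2=1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{each}
\E(\partial_jf)^2\ge\sigma^2e^{-|A|\sigma^2}\ge\frac1{2eLS}.
\end{equation}
Summing over $j\in A$ proves Eq.~\eqref{main}.

{\it The mean gradient.} For any $j$, differentiating gate $j$ replaces the right side of Eq.~\eqref{gate} by $0$ or $iGe^{i\theta G}P$. At $\theta=c_j$ this is still a multiple of a Pauli string, and averaging still only rescales it. The argument for Eq.~\eqref{mean} therefore shows that $\E\,\partial_jf$ is a multiple of $\partial_jf(\bm c)$. But $|f|\le1=|f(\bm c)|$, so $\bm c$ is an extremum and $\partial_jf(\bm c)=0$. This proves Eq.~\eqref{zero}.
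\end{proof}

For a global string, $A$ contains every parameter that affects the cost. Equations~\eqref{zero} and~\eqref{each} then give $\operatorname{Var}\partial_jf\ge\frac1{2eLN}$ for each of them, which includes the bound $\frac1{8LN}$ stated in Ref.~\cite{ss}.

The input state enters only through $f(\bm c)$. For an arbitrary input $\rho$ we have $f(\bm c)=\pm\operatorname{Tr}[\bm Z\rho]$, where $\bm Z$ is the product of $Z$ over the support of $\bm O$. The bound $\frac1e(1-\frac1{2L})$ is then multiplied by $\operatorname{Tr}[\bm Z\rho]^2$. Theorem~\ref{th1} holds unchanged whenever this factor is $1$, as it is for every computational basis state. The proof in Ref.~\cite{ss} uses the same condition, and some condition is necessary: with one block containing a $CZ$ gate, input $|{+}{+}\rangle$ and $\bm O=Z\otimes I$, the cost is identically zero.

Next let $\bm O=\sum_ka_k\bm O_k$, with real coefficients and distinct Pauli strings. The initialization is built from one selected term, say $\bm O_1=o_1\otimes\cdots\otimes o_N$, of weight $S\ge1$. Put $b_n=o_n$ if $o_n\in\{X,Y\}$, and $b_n=Z$ otherwise. Call a term {\it compatible} if its $n$th letter is $I$ or $b_n$ for every $n$, and let $\mathcal C$ index these terms. Let $\mathcal K\subseteq\mathcal C$ index the terms that differ from $\bm O_1$ only by exchanges of $Z$ and $I$. Write the weight of $\bm O_k$ as $r_kS$, and set
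\begin{equation}
M=|\mathcal K|,\qquad M_*=\big|\{k\in\mathcal K:\tfrac12\le r_k\le2\}\big| .
\end{equation}
Both counts include $\bm O_1$, so $M_*\ge1$.

\begin{table}[h]
\caption{Last block on qubit $n$ for a linear combination. The letter $o_n$ belongs to the selected term.}
\label{t2}
\begin{tabular}{|c|c|c|c|c|}
\hline
$o_n$ & $X$ & $Y$ & $Z$ & $I$\\ \hline
$R_Y$ & $\G_2$ & $\G_1$ & $\G_3$ & $\G_3$\\ \hline
$R_X$ & $\G_1$ & $\G_2$ & $\G_3$ & $\G_3$\\ \hline
\end{tabular}
\end{table}

\begin{theorem}\label{th2}
Let $\sigma^2=\frac1{2LS}$. Draw the last block from Table~\ref{t2} and all other angles from $\G_1$. Then
\begin{equation}\label{sum}
\E\|\nabla f\|_2^2\ge\Big(1-\frac1{2L}\Big)\sum_{k\in\mathcal C}a_k^2\,r_ke^{-r_k}.
\end{equation}
If every $a_k=\pm1$, the right side is at least $M_*(\frac14-\frac1{8L})$.
\end{theorem}

The reason is that Eq.~\eqref{corr} can be summed over the terms, and their values at the random center are orthogonal random variables. The proof is in the Supplemental Materials. Orthogonality of Pauli terms plays a similar role for uniform angles in Ref.~\cite{letcher}. The selected term alone contributes $\frac{a_1^2}{e}(1-\frac1{2L})$, so a bound independent of $N$ holds whatever the other terms are.

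When all signs are positive, $\G_3$ can be replaced by $\G_1$, and the terms in $\mathcal K$ then reinforce each other. For $k,l\in\mathcal K$, let $S^{kl}$ be the number of qubits in both supports.

\begin{theorem}\label{th3}
Let every $a_k=1$, and initialize as in Theorem~\ref{th2} with $\G_1$ in place of $\G_3$. Then
\begin{align}
\E\|\nabla f\|_2^2\ge{}&M_*\Big(\frac14-\frac1{8L}\Big)\nonumber\\
&+\sum_{\substack{k,l\in\mathcal K\\k\ne l}}\frac{(2L-1)S^{kl}}{2LS}\,e^{-(r_k+r_l)/2}.\label{pos}
\end{align}
\end{theorem}

The proof is also in the Supplemental Materials, where we check that each cross term is at least the corresponding one in Ref.~\cite{ss}. Theorems~2 and~3 of that paper are stated with $M$ in place of $M_*$. We therefore recover both when the weights in $\mathcal K$ lie between $S/2$ and $2S$. The second example below shows that they are false without a restriction.

{\it Examples.}---First consider the transverse field Ising chain $\sum_{n<N}Z_nZ_{n+1}-\sum_nX_n$ with $N\ge2$, and select $X_1$, as in the experiments of Ref.~\cite{ss}. Here $M=1$, but the $N-2$ bonds that avoid the first qubit are also compatible. Theorem~\ref{th2} gives
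\begin{equation}
\E\|\nabla f\|_2^2\ge\Big(1-\frac1{2L}\Big)\Big(\frac1e+\frac{2(N-2)}{e^2}\Big),
\end{equation}
which grows linearly with the length of the chain.

Now take $L=1$, and let $\bm O$ be a sum of $M$ strings $Z_1\cdots Z_w$ of different lengths $w$. All of them belong to $\mathcal K$, so Theorems~2 and~3 of Ref.~\cite{ss} would each imply $\E\|\nabla f\|_2^2\ge M/8$. The string of length $w$ has cost $h_w=\prod_{n\le w}\cos\theta_{1,n}\cos\theta_{2,n}$. Under both $\G_1$ and $\G_3$, the mean of $\sin^2\theta$ is $\beta=(1-e^{-2\sigma^2})/2$, and therefore
\begin{equation}\label{exact}
\E\|\nabla h_w\|_2^2=2w\beta(1-\beta)^{2w-1}.
\end{equation}
Take $w=1,20,21,22$ and select $Z_1$, so that $\sigma^2=\frac12$. Equation~\eqref{exact} equals $(1-e^{-2})/2<0.433$ for $w=1$, and is below $10^{-5}$ for the other three lengths. The triangle inequality for the root mean square gives
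\begin{equation}
\E\|\nabla f\|_2^2<\big(\sqrt{0.433}+3\sqrt{10^{-5}}\big)^2<0.45<\frac M8 .
\end{equation}
The original argument applies the single-string estimate to every term of $\mathcal K$, although $\sigma$ is tuned only to the weight of the selected one. Selecting the term at random does not repair this, as shown in the Supplemental Materials.

{\it Conclusion.}---The GMM gradient bound follows from one derivative of the mean cost, Eq.~\eqref{mean}. The ansatz was used only to find $f(\bm c)$ and to count $A$. The same proof therefore applies to a Pauli observable and any circuit of Clifford gates and independently parametrized Pauli rotations. If the entries of $\bm c$ are multiples of $\pi/2$ and $|f(\bm c)|=1$, Gaussian initialization around $\bm c$ gives zero mean gradient and $\E\|\nabla f\|_2^2\ge|A|\sigma^2e^{-|A|\sigma^2}$. Like the original theorem, this concerns the gradient at initialization and does not guarantee that training converges.

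\begin{thebibliography}{99}
\bibitem{vqa} M. Cerezo {\it et al.}, Variational quantum algorithms, Nat. Rev. Phys. {\bf 3}, 625 (2021).
\bibitem{hea} A. Kandala {\it et al.}, Hardware-efficient variational quantum eigensolver for small molecules and quantum magnets, Nature {\bf 549}, 242 (2017).
\bibitem{bp} J. R. McClean, S. Boixo, V. N. Smelyanskiy, R. Babbush, and H. Neven, Barren plateaus in quantum neural network training landscapes, Nat. Commun. {\bf 9}, 4812 (2018).
\bibitem{cost} M. Cerezo, A. Sone, T. Volkoff, L. Cincio, and P. J. Coles, Cost function dependent barren plateaus in shallow parametrized quantum circuits, Nat. Commun. {\bf 12}, 1791 (2021).
\bibitem{zhang} K. Zhang, L. Liu, M.-H. Hsieh, and D. Tao, Escaping from the barren plateau via Gaussian initializations in deep variational quantum circuits, Adv. Neural Inf. Process. Syst. {\bf 35}, 18612 (2022).
\bibitem{wang} Y. Wang, B. Qi, C. Ferrie, and D. Dong, Trainability enhancement of parameterized quantum circuits via reduced-domain parameter initialization, arXiv:2302.06858.
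\bibitem{mhiri} H. Mhiri, R. Puig, S. Lerch, M. S. Rudolph, T. Chotibut, S. Thanasilp, and Z. Holmes, A unifying account of warm start guarantees for patches of quantum landscapes, arXiv:2502.07889.
\bibitem{meyer} S. Meyer, F. Scala, F. Tacchino, and A. Lucchi, Gradient scalability and Taylor surrogation of quantum cost landscapes, arXiv:2507.06344.
\bibitem{ss} X. Shi and Y. Shang, Avoiding barren plateaus via Gaussian Mixture Model, arXiv:2402.13501. All statements and theorem numbers refer to the version of February 2024.
\bibitem{kul} A. Kulshrestha, R. Puig, D. Garc\'ia-Mart\'in, L. Cincio, I. Safro, Z. Holmes, and M. Cerezo, Exponentially many initializations to avoid barren plateaus, arXiv:2606.18515, Theorem~1 and Appendix~E.
\bibitem{cac} T. Cacoullos, On upper and lower bounds for the variance of a function of a random variable, Ann. Probab. {\bf 10}, 799 (1982).
\bibitem{deluca} G. De Luca, V. Sharma, and A. Shrivastava, Trainability of IQP quantum circuit Born machines under Gaussian initialization, arXiv:2606.10179, Theorem~2.
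\bibitem{letcher} A. Letcher, S. Woerner, and C. Zoufal, Tight and efficient gradient bounds for parameterized quantum circuits, arXiv:2309.12681.
\end{thebibliography}

\clearpage
\onecolumngrid
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}
{\large\bf SUPPLEMENTAL MATERIALS}
\end{center}

\section{Preliminaries}

These pages concern only sums of strings; the proof of Theorem~\ref{th1} does not depend on them. Let $f_k$ be the cost of $\bm O_k$, so that $f=\sum_ka_kf_k$. For $k\in\mathcal C$, let $A_k$ be the set of all rotations on the support of $\bm O_k$, except the last $R_Y$ on qubits where its letter is $Y$. Put $t_k=|A_k|\sigma^2$. Then
\begin{equation}\label{tk}
\Big(1-\frac1{2L}\Big)r_k\le t_k\le r_k,
\qquad\text{so}\qquad
t_ke^{-t_k}\ge\Big(1-\frac1{2L}\Big)r_ke^{-r_k}.
\end{equation}
The function $re^{-r}$ increases up to $r=1$ and then decreases. Hence
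\begin{equation}\label{quarter}
re^{-r}\ge\min\{\tfrac12e^{-1/2},\,2e^{-2}\}>\tfrac14\qquad\text{for }\tfrac12\le r\le2 .
\end{equation}

At a center $\bm c$, every gate before the last two layers of rotations fixes $|\bm0\rangle$. So $U(\bm c)|\bm0\rangle$ is a product state. With $x=c_{2L-1,n}$ and $y=c_{2L,n}$, its $n$th factor has Bloch vector
\begin{equation}
(\cos x\sin y,\ -\sin x,\ \cos x\cos y).
\end{equation}
For the centers of Theorems~\ref{th2} and~\ref{th3}, this is an eigenstate of $b_n$. Call its eigenvalue $\varepsilon_n$. The signs $\varepsilon_n$ are independent. In Theorem~\ref{th2} they are all uniform on $\{\pm1\}$. In Theorem~\ref{th3} they are uniform where $b_n\in\{X,Y\}$, and equal to $1$ elsewhere. Let $\chi_k$ be the product of $\varepsilon_n$ over the support of $\bm O_k$. Then $f_k(\bm c)=\chi_k$ for $k\in\mathcal C$, and $f_k(\bm c)=0$ otherwise.

\section{Technical lemma}

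\begin{lemma}\label{lem}
Under the initialization of Theorem~\ref{th2} or Theorem~\ref{th3},
\begin{equation}
\E\|\nabla f\|_2^2\ge\sigma^2\sum_j\E\,W_j^2,
\qquad\text{where}\quad
W_j=\sum_{k\in\mathcal C:\,j\in A_k}a_k\chi_ke^{-t_k/2}.
\end{equation}
\end{lemma}

\begin{proof}
The derivation of Eq.~\eqref{mean} used only that the centers are multiples of $\pi/2$. It therefore applies to each $f_k$, with its own set of anticommuting rotations. For $k\notin\mathcal C$, the right side vanishes for all widths, since $f_k(\bm c)=0$. For $k\in\mathcal C$, the centers on the support of $\bm O_k$ are among those that Table~\ref{t1} allows for $\bm O_k$, so the set of anticommuting rotations is $A_k$. Multiplying by $a_k$, summing over $k$ and differentiating in $s_j$ gives $\E[g_j\partial_jf\mid\bm c]=-\sigma W_j$. By Cauchy--Schwarz, $\E[(\partial_jf)^2\mid\bm c]\ge\sigma^2W_j^2$. Now average over $\bm c$ and sum over $j$.
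\end{proof}

\section{Proof of Theorem 2}

Distinct compatible strings have distinct supports, and the $\varepsilon_n$ are independent uniform signs. Hence $\E\,\chi_k\chi_l=\delta_{kl}$ for $k,l\in\mathcal C$, and Lemma~\ref{lem} gives
\begin{equation}
\E\|\nabla f\|_2^2\ge\sigma^2\sum_{k\in\mathcal C}a_k^2|A_k|e^{-t_k}=\sum_{k\in\mathcal C}a_k^2\,t_ke^{-t_k}.
\end{equation}
Equation~\eqref{sum} follows from Eq.~\eqref{tk}. For $a_k=\pm1$, keep the $M_*$ terms of $\mathcal K$ to which Eq.~\eqref{quarter} applies. \hfill$\square$

\section{Proof of Theorem 3}

A term in $\mathcal K$ contains every $X$ and $Y$ letter of $\bm O_1$, so $\chi_k=\chi_1$. A term in $\mathcal C\setminus\mathcal K$ omits at least one of these letters, so $\E\,\chi_1\chi_k=0$. Since $\chi_1^2=1$, we have $\E W_j^2\ge(\E\,\chi_1W_j)^2$, and Lemma~\ref{lem} gives
\begin{equation}
\E\|\nabla f\|_2^2\ge\sigma^2\sum_j\Big(\sum_{k\in\mathcal K:\,j\in A_k}e^{-t_k/2}\Big)^2
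=\sigma^2\sum_{k,l\in\mathcal K}|A_k\cap A_l|\,e^{-(t_k+t_l)/2}.
\end{equation}
By Eqs.~\eqref{tk} and~\eqref{quarter}, the terms with $k=l$ add up to at least $M_*(\frac14-\frac1{8L})$. For $k\ne l$, use $|A_k\cap A_l|\ge(2L-1)S^{kl}$ and $t_k\le r_k$. This proves Eq.~\eqref{pos}. \hfill$\square$

\section{Discussion}

We first compare the cross terms with those of Ref.~\cite{ss}. For $k,l\in\mathcal K$, let $S_3^{kl}$ count the qubits where both strings have $Z$, and let $S_{0,3}^{kl}$ count those where one has $Z$ and the other has $I$. Then $S^{kl}\ge S_3^{kl}$ and $(r_k+r_l)S=2S^{kl}+S_{0,3}^{kl}$. Using $e^{-x}\ge1-x$ at $x=\frac1{2LS}$, we get
\begin{equation}
\frac{(2L-1)S^{kl}}{2LS}\,e^{-(r_k+r_l)/2}\ \ge\
\frac{(2L-1)S_3^{kl}}{2LS}\Big(1-\frac1{2LS}\Big)^{2LS^{kl}}e^{-S_{0,3}^{kl}/(2S)} .
\end{equation}
The right side is the cross term in Theorem~3 of Ref.~\cite{ss}, where $S^{kl}$ is written $S_{1:3}^{kl}$.

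Finally, we show that the bounds with $M$ in place of $M_*$ can fail for every choice of the selected term. In the second example, take the lengths $w=1,2,4,\dots,2^{M-1}$, and select any term, of weight $S$. Then $\sigma^2=\frac1{2S}\le\frac12$, so $\sigma^2/2\le\sigma^2-\sigma^4\le\beta\le\sigma^2$. With $r=w/S$, Eq.~\eqref{exact} gives
\begin{equation}
\E\|\nabla h_w\|_2^2\le2w\sigma^2e^{-w\sigma^2/2}=re^{-r/4}.
\end{equation}
The ratios $r$ are distinct integer powers of $2$. By the triangle inequality,
\begin{equation}
\big(\E\|\nabla f\|_2^2\big)^{1/2}\le\sum_{m\in\mathbb Z}2^{m/2}e^{-2^m/8}<\infty .
\end{equation}
This bound depends neither on $M$ nor on the selected term, so $\E\|\nabla f\|_2^2<M/8$ for all sufficiently large $M$.

\end{document}
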